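# Sharp approximation rates of time-adaptive SympNets for separable Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janik and Benner proved that time-adaptive G-SympNets (TG-SympNets) approximate the flow of every separable Hamiltonian $K(p)+V(q)$ in the $C^r$ norm, jointly in the step size and the state. Their theorem does not bound the size of the network. We show that for $K,V\in C^s(\mathbb R^d)$ and the activation $\tanh$, the worst-case error with $n$ neurons is $n^{-(s-r)/d+o(1)}$. This holds for $d\ge4$ and $s\ge r+2$, and for $d=3$ and $s\ge r+3$. With one more derivative, the upper and lower bounds differ only by a power of $\log n$. The lower bound allows arbitrary depth and weights. In the remaining cases with $s\ge r+2$ we obtain polynomial bounds that do not match.

**Keywords:** Hamiltonian systems, symplectic neural networks, approximation rates, splitting methods, bit extraction

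**Novelty statement:**

- We replace the density theorem for TG-SympNets by an error bound in the total number of neurons, for the same architecture and norm.
- We prove a lower bound with the same exponent for all $d\ge3$ and $s\ge r+2$, except $(d,s)=(3,r+2)$.
- We show that bit extraction is possible inside a SympNet without additional state variables.
- We obtain the same rates for TLA-SympNets.

## 1 Introduction

SympNets [13] and HénonNets [5] learn Hamiltonian dynamics with maps that are symplectic for all parameter values. Their universality rests on Turaev's approximation theorem [18], which Berger and Turaev [4] extended to analytic maps and families. Related architectures use ridge Hamiltonians [17], time-dependent potentials [7] or integrable layers [9]. Irregularly sampled data require the step size $h$ to be an input. For this setting, Janik and Benner [10, Theorem 4] proved that TG-SympNets approximate all flows of separable Hamiltonians in $C^r([0,T]\times W)$, for compact $W$. They also treated time-adaptive HénonNets [11]. These are density results, and we know of no published bound on the number of neurons that a TG-SympNet needs.

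Our main result, Theorem 2, gives upper and lower bounds on the worst-case error $E_n$ of $n$-neuron networks for potentials of class $C^s$. For example, if $d\ge4$ and $s\ge r+3$, then

$$c\,(n\log n)^{-(s-r)/d}\le E_n\le C\,n^{-(s-r)/d}.$$

The lower bound comes from the derivative at $h=0$, which is a shallow network. The difficulty is to approximate the entire flow at the same cost. Resolving the potentials at scale $1/M$ leaves an error of order $M^{-(s-r-1)}$. A direct construction then uses about $M$ splitting steps with $M^d$ neurons each, which gives only the exponent $(s-r-1)/(d+1)$.

We close this gap in three steps. First, for $d\ge2$, a deep composition of modules reproduces a shear with about $M^{d/2}$ neurons, provided that the shear is switched off near $h=0$. This adapts bit extraction, known for feedforward networks [2, 21, 20], to symplectic layers. Second, we apply the fine scales of the potentials at only a few random times. Sampling small terms is the idea of qDRIFT [6], and Hagan and Wiebe [8] combined it with high-order splitting. Third, a bounded number of wide modules handles the step sizes near zero, where the shortness of the step gains one derivative.

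Section 2 collects notation and stability estimates. Section 3 constructs shears with few neurons. Section 4 proves the rates and discusses their limitations, and Section 5 lists open questions.

## 2 Preliminaries

### 2.1 Notation

Let $I=[0,T]$, $x=(p,q)\in\mathbb R^{2d}$, $\sigma=\tanh$ and $\varsigma=\log\cosh$, so that $\varsigma'=\sigma$. The $C^l$ norm is the largest supremum norm of a partial derivative of order at most $l$, including derivatives in $h$. It is equivalent to the norm in [10].

Constants in $\lesssim$ and $O(\cdot)$ may depend on fixed data, such as dimensions, domains, norm bounds, orders of derivatives and auxiliary exponents. They never depend on the asymptotic parameters $n,\varepsilon,N,M$. We put

$$\gamma=\max\{1,d/2\}.$$

A *potential* is a function $f\in C^\infty(I\times\mathbb R^d)$. It defines the shears

$$U_f(h,p,q)=(p+\nabla f(h,q),\,q),\qquad L_f(h,p,q)=(p,\,q+\nabla f(h,p)),$$

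where the gradient acts on the second argument. Maps are composed at fixed $h$.

**Definition 1** (TG-SympNet [13, 10]). A *gradient module with $m$ neurons* is a shear $U_f$ or $L_f$ with

$$f(h,y)=h\sum_{i=1}^m a_i\,\varsigma(w_i\cdot y+b_i),\qquad a_i,b_i\in\mathbb R,\quad w_i\in\mathbb R^d.$$

A TG-SympNet is a finite composition of gradient modules. The set of those with at most $n$ neurons in total is $\Psi_n$. A repeated module is counted each time it occurs.

The Hamiltonian $K(p)+V(q)$ has the vector field $X=(-\nabla V(q),\nabla K(p))$ and the flow $\Phi(h,x)$.

### 2.2 Approximation and stability

We use three standard facts.

**(P)** *Polynomials* [1]. Let $Q$ be a cube and $f\in C^m(\mathbb R^d)$. For $k\ge m$ there is a polynomial $P$ of degree at most $k$ with $\|f-P\|_{C^l(Q)}\lesssim k^{l-m}\|f\|_{C^m}$ for $0\le l\le m$.

In particular, suppose that $\|f\|_{C^l}\lesssim M^{l+l_0}$ for all $l$, with $l_0$ fixed, and let $\eta>0$. Then degree $\lceil M^{1+\eta}\rceil$ gives an error of order any prescribed power of $1/M$, in any prescribed $C^l(Q)$ norm.

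**(M)** *Mollification.* Let $V$ be bounded in $C^s(\mathbb R^d)$. Convolve it at scale $1/M$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,s$ vanish. The result $V_M$ satisfies

$$\|V-V_M\|_{C^l}\lesssim M^{l-s}\quad(l\le s),\qquad \|V_M\|_{C^l}\lesssim M^{\max\{l-s,0\}}\quad(l\ge0).$$

**(S)** *Splitting* [22]. For every $k$ there is a method $S(\tau,\cdot)$ of order $k$. It is a composition of shears with potentials $-c_i\tau V$ and $c_i'\tau K$, whose number and coefficients depend only on $k$. For smooth $K,V$ it satisfies $\partial_\tau^jS(0,\cdot)=\partial_\tau^j\Phi(0,\cdot)$ for $j\le k$.

**Lemma 1.** *Let $X,\tilde X$ be bounded in $C^{l+1}$ on a cube containing all their trajectories from a set $W$ up to time $\tau\le T$. Their flows satisfy*

$$\|\Phi-\tilde\Phi\|_{C^l([0,\tau]\times W)}\lesssim\tau\|X-\tilde X\|_{C^l}+\|X-\tilde X\|_{C^{l-1}},$$

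*where the last term is omitted for $l=0$.*

*Proof.* The difference vanishes at time zero, and its time derivative is $(X-\tilde X)\circ\tilde\Phi+(X\circ\Phi-X\circ\tilde\Phi)$. Gronwall's inequality bounds its spatial derivatives by the first term. By the same equation, derivatives that include a time derivative are $O(\|X-\tilde X\|_{C^{l-1}}+\|\Phi-\tilde\Phi\|_{C^{l-1}})$. Induction on $l$ finishes the proof. ∎

**Lemma 2.** *Let $Q\subset\mathbb R^{2d}$ be a cube, $A\ge2$ and $m\le A$. Let $u_i,\tilde u_i:I\times Q\to\mathbb R^{2d}$, $1\le i\le m$, be smooth, with*

$$\|u_i\|_{C^{r+1}}\le A,\qquad \sum_i\|D_zu_i\|_\infty\lesssim1,\qquad \|u_i-\tilde u_i\|_{C^{r+1}}\le\delta.$$

*Put $z_0=x$ and $z_i=z_{i-1}+u_i(h,z_{i-1})$, and define $\tilde z_i$ likewise. Suppose that for $(h,x)\in I\times W$ all $z_i$ lie in $Q$ at distance at least one from its boundary. If $A\delta$ is sufficiently small, then $\|z_m-\tilde z_m\|_{C^r(I\times W)}\lesssim A^{\kappa}\delta$, where $\kappa$ depends only on $r$.*

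*Proof.* Run the recursion with $u_i^\lambda=u_i+\lambda(\tilde u_i-u_i)/\delta$ for $0\le\lambda\le\delta$. Its iterates $z_i^\lambda$ differ from $z_i$ by $O(A\delta)$, so they stay in $Q$. A derivative in $(\lambda,h,x)$ of order $1\le|\alpha|\le r+1$ satisfies

$$\partial^\alpha z_i^\lambda=(\mathrm{Id}+D_zu_i^\lambda)\,\partial^\alpha z_{i-1}^\lambda+R_{i,\alpha}.$$

Here $R_{i,\alpha}$ is a fixed polynomial in derivatives of $u_i^\lambda$ and lower derivatives of $z_{i-1}^\lambda$. Products of the matrices $\mathrm{Id}+D_zu_i^\lambda$ are bounded. By induction on $|\alpha|$, all these derivatives are $O(A^\kappa)$. Now integrate in $\lambda$. ∎

## 3 Shears with few neurons

In this section, limits are taken in the topology of locally uniform convergence of all derivatives. Composition is continuous in this topology, so $\overline{\Psi_n}\circ\overline{\Psi_m}\subset\overline{\Psi_{n+m}}$.

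**Definition 2.** The *cost* of a potential $f$ is the least $n$ with $U_f\in\overline{\Psi_n}$, or $\infty$ if there is none. A function $G(h,q)$ has *width $m$* if it is a limit of sums

$$\sum_{i=1}^m a_i\,\sigma(w_i\cdot q+b_i(h)),$$

where the $b_i$ are polynomials of degree at most two.

Exchanging $p$ and $q$ preserves $\Psi_n$, so $L_f$ defines the same cost. Part (iii) of the next lemma is Mhaskar's argument [16].

**Lemma 3.**

1. *Cost is subadditive, and a limit of potentials of cost at most $n$ has cost at most $n$.*
2. *For $c\in\mathbb R$ and $A\in\mathbb R^{d\times d}$, the cost of $c f(h,Aq)$ is at most that of $f$.*
3. *If $P$ is a polynomial of degree at most $k$, then $hP(q)$ has cost at most $(k+1)^d$. A polynomial of degree at most $k$ in one of $h,q_1,\dots,q_d$ has width $k+1$.*
4. *If $b$ is a polynomial of degree at most two, then $h\,\varsigma(w\cdot q+b(h))$ has cost $O(1)$.*

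*Proof.* Part (i) follows from $U_{f+g}=U_f\circ U_g$ and the definition.

For (ii), first let $c\ne0$ and $A$ be invertible. Conjugation by $(p,q)\mapsto(c^{-1}A^{-T}p,Aq)$ maps modules to modules of the same size, and maps $U_f$ to $U_{cf(h,A\,\cdot)}$. The other cases are limits.

For (iii), choose $b$ at which no derivative of the analytic, non-polynomial function $\varsigma$ vanishes. We have

$$\partial_w^\alpha\varsigma(w\cdot q+b)|_{w=0}=\varsigma^{(|\alpha|)}(b)\,q^\alpha.$$

For $|\alpha|\le k$, these derivatives are limits of difference quotients on the common grid $w\in\delta\{0,\dots,k\}^d$. The same argument applies to $\sigma$ in one variable.

For (iv), conjugation by the translation $q\mapsto q+he_l$, which costs $O(1)$, turns $hq_l^2/2$ into $h(q_l+h)^2/2$. Their difference is $h^2q_l$ plus a function of $h$. Hence translations by $(c_1h+c_2h^2)e_l$ also cost $O(1)$. Conjugate a single neuron by such a translation, with $w_l\ne0$. The case $w=0$ is trivial. ∎

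The next lemma allows computations inside a potential. Its proof conjugates by a large shear and passes to a limit, a device familiar from small-time control, see for example [14].

**Lemma 4.** *Let $f$ have cost at most $n$, let $G$ have width $m\ge1$, and let $1\le l\le d$.*

1. *The potential $f(h,q+h^2G(h,q)e_l)$ has cost at most $n+O(m)$.*
2. *The potential obtained from $f$ by replacing $q_l$ with $h^2G(h,q)$ has cost at most $n+O(m)$.*
3. *The potential $h^2G\,\partial_lf$ has cost at most $2n+O(m)$.*

*The constants depend only on $d$.*

*Proof.* By taking limits, we may assume that $G$ is a finite sum as in Definition 2 with all $(w_i)_l\ne0$. Then

$$F=h\sum_i\frac{a_i}{(w_i)_l}\,\varsigma(w_i\cdot q+b_i(h))$$

has cost $O(m)$, and $\partial_lF=hG$. The symplectic map $\Gamma_\lambda=L_{hp_l^2/(2\lambda)}\circ U_{\lambda F}$ and its inverse belong to $\overline{\Psi_{O(m)}}$.

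At fixed $h$, the shear $U_f$ is the time-one map of the Hamiltonian $-f(h,q)$. Therefore $\Gamma_\lambda^{-1}\circ U_f\circ\Gamma_\lambda$ is the time-one map of

$$-f\big(h,\ q+h^2G(h,q)e_l+\lambda^{-1}hp_le_l\big).$$

Let $\lambda\to\infty$. The limiting Hamiltonian does not depend on $p$, so its flow is complete. Smooth dependence on parameters gives convergence of the time-one maps, which proves (i).

For (ii), replace $q_l$ by $\delta q_l$ in $f$, apply (i) with $G/\delta$, and let $\delta\to0$. For (iii), let $\delta\to0$ in $\delta^{-1}[f(h,q+\delta h^2Ge_l)-f(h,q)]$. ∎

There are no spare coordinates in a SympNet, so we need a form of bit extraction that uses a single variable. A *step function* is a finite sum $c_0+\sum_ic_i\operatorname{sign}(z-b_i)$.

**Lemma 5.** *Let $c:\{0,\dots,B-1\}^2\to\{0,1\}$. There are step functions $\pi_1,\dots,\pi_{B+2}$ mapping $\mathbb Z$ to $\mathbb Z$ such that the recursion*

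$$z_0=4^B(B\mu+\nu),\qquad z_j=z_{j-1}+\pi_j(z_{j-1})$$

*ends with $z_{B+2}\ge0$ exactly when $c(\mu,\nu)=1$. They have $O(B)$ jumps in total, all at half-integers. Their coefficients and jump positions are $O(B^24^B)$.*

*Proof.* Put $w_\mu=\sum_{j<B}c(\mu,j)4^j$. We describe the steps on the integers, leaving unmentioned integers unchanged.

The first step adds $w_\mu-4^BB\mu$ on $[4^BB\mu,4^BB(\mu+1))$, for each $\mu$. This gives $z_1=4^B\nu+w_\mu$. The second adds $2\cdot4^\nu-4^B\nu$ on $[4^B\nu,4^B(\nu+1))$, for each $\nu$. Thus $z_2=w_\mu+2\cdot4^\nu$. In base four, its digit at position $\nu$ is $2+c(\mu,\nu)$, and its other digits are $0$ or $1$.

For $j=B-1,\dots,0$, make one further step:

- subtract $4^j$ on $[4^j,2\cdot4^j)$;
- subtract $4^B$ on $[2\cdot4^j,3\cdot4^j)$;
- add $4^B$ on $[3\cdot4^j,4^{j+1})$.

These steps erase the digits above position $\nu$. At $j=\nu$ the number leaves $[0,4^B)$ on the required side, and it does not change afterwards. ∎

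Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Set

$$t_N(h)=h\,\chi(Nh).$$

**Theorem 1.** *Let $Q\subset\mathbb R^d$ be a cube, $k\in\mathbb N$ and $\eta>0$. Let $M\ge N\ge1$, and suppose that $\|V\|_{C^l(\mathbb R^d)}\lesssim M^l$ for every $l$. Then there is a potential $f$ of cost $O(M^{\gamma+\eta})$ with*

$$\|f-t_NV\|_{C^k(I\times Q)}\lesssim M^{-k}.$$

*Proof.* We may assume that $M$ is large, and it suffices to obtain cost $M^{\gamma+O(\eta)}$.

For $d=1$, use (P) to approximate $t_N/h^3$ and $V$ by polynomials $P_0(h)$ and $P_1(q)$ of degree $\lceil M^{1+\eta}\rceil$. By Lemmas 3 and 4, the potential $h^3P_0P_1=h^2P_0\,\partial_1(h\int P_1)$ has the required cost. From now on let $d\ge2$ and $\delta=M^{-1-\eta}$.

*Step 1: reduction to a table of bits.* Choose $\phi\in C_c^\infty((-1,1))$ whose integer translates sum to one, and put $\phi_j(y)=y^j\phi(y)$. By Taylor's theorem,

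$$\sum_{i\in\mathbb Z^d}\ \sum_{|\alpha|<k'}\frac{\delta^{|\alpha|}\partial^\alpha V(\delta i)}{\alpha!}\prod_{l=1}^d\phi_{\alpha_l}(q_l/\delta-i_l)$$

differs from $V$ by $O(\delta^{-k}(M\delta)^{k'})$ in $C^k$. This is $O(M^{-2k})$ for a sufficiently large fixed $k'$.

The coefficients are bounded. Rounding their positive and negative parts to $O(\log M)$ binary digits causes a further error $O(M^{-2k})$. We also split the indices into residue classes modulo $8$. Since $\|t_N\|_{C^k(I)}\lesssim M^k$, it now suffices to approximate $t_Nv$, to any prescribed power of $\delta$, for $O(\log M)$ functions of the form

$$v(q)=\sum_{i\in\mathcal I_1\times\dots\times\mathcal I_d}c(i)\prod_{l=1}^d\phi_{\alpha_l}(q_l/\delta-i_l),\qquad c(i)\in\{0,1\}.$$

Here each $\mathcal I_l$ is a progression with difference $8$ and $D^2$ terms, where $D$ is an integer of order $\delta^{-1/2}$. Put $B=D^d$ and $\Lambda=\delta^{-d-3}$. Note that $B\ge D^2$ and $B^2\lesssim\delta^{-d}$.

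Define subsets $\Omega'\subset\Omega$ of $I\times Q$ by

$$\Omega=\{h\ge\delta,\ \operatorname{dist}(q_l/\delta,\mathcal I_l)\le3\text{ for all }l\},$$

$$\Omega'=\{h\ge3\delta,\ \operatorname{dist}(q_l/\delta,\mathcal I_l)\le1\text{ for all }l\}.$$

On $\Omega$, the point $q/\delta$ has a unique nearest index $i(q)$. Call a function *tiny* on a set if its derivatives of each fixed order are $O(\exp(-c_0\delta^{-d-1}))$ there, for some fixed $c_0>0$. Such a bound absorbs factors $e^{O(B^2)}$.

*Step 2: reading the table.* Label the elements of $\mathcal I_l$ by pairs $(\mu_l,\nu_l)\in\{0,\dots,D-1\}^2$, and set $\mu=\sum_lD^{l-1}\mu_l$ and $\nu=\sum_lD^{l-1}\nu_l$. This turns $c$ into a table as in Lemma 5. On $\Omega$, the number $z_0$ belonging to $i(q)$ is a sum of step functions of the individual $q_l$, with jumps midway between the points of $\delta\mathcal I_l$. Replacing $\operatorname{sign}(\cdot)$ by $\sigma(\Lambda\,\cdot)$ gives a function $G_0(q)$ of width $O(D^2)$. Similarly, obtain $G_j(h,y)$ from $\pi_j$ by replacing each $\operatorname{sign}(z-b)$ with $\sigma(\Lambda(y-h^2b))$. Define

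$$y_0=h^2G_0(q),\qquad y_j=y_{j-1}+h^2G_j(h,y_{j-1}),\qquad \tilde c=\tfrac12+\tfrac12\sigma\big(\Lambda(y_{B+2}+h^2/2)\big).$$

We claim that

$$\tilde c-c(i(q))\text{ is tiny on }\Omega,\qquad \|\tilde c\|_{C^l(I\times Q)}\le e^{O(B^2)}\text{ for each fixed }l.\tag{1}$$

On $\Omega$, put $\Delta_j=y_j-h^2z_j$. The function $\Delta_0$ is tiny because every coordinate is at least $\delta$ away from the jumps. Suppose that $\|\Delta_{j-1}\|_{C^l(\Omega)}\le\delta^2/4$. Since $z_{j-1}$ is an integer and $b$ is a half-integer, $y_{j-1}-h^2b$ has the sign of $z_{j-1}-b$ and modulus at least $\delta^2/4$. Hence

$$\|\Delta_j-\Delta_{j-1}\|_{C^l(\Omega)}\le e^{O(B)}e^{-\Lambda\delta^2/4},$$

uniformly in $j$. Summing closes the induction. The same margin applies to the last $\sigma$, which proves the first claim.

For the second claim, the derivatives of each fixed positive order of a single step are globally bounded by $e^{O(B)}$. Thus a derivative of $y_j$ obeys a linear recursion with factor at most $e^{O(B)}$, whose source is polynomial in lower derivatives. There are $O(B)$ steps, so induction on the order gives (1).

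Start with the potential $hq_1q_d^{2d+2}/(2d+2)!$ and substitute the above steps into its first coordinate, beginning with the last one. By Lemma 4(i) and (ii),

$$f_0=h^3\,\tilde c(h,q)\,\frac{q_d^{2d+2}}{(2d+2)!}$$

has cost $O(B)$. We have used $d\ge2$ to leave $q_d$ unchanged.

*Step 3: cutting off.* Let $\omega_0(h)$ and $\omega_l(q_l)$, $1\le l\le d$, arise from the indicators of $\{h\ge2\delta\}$ and $\{\operatorname{dist}(q_l/\delta,\mathcal I_l)\le2\}$ by replacing $\operatorname{sign}(\cdot)$ with $\sigma(\Lambda\,\cdot)$. They have width $O(D^2)$. Put

$$f_1=(h^2\omega_0\partial_d)\cdots(h^2\omega_d\partial_d)f_0,\qquad F=\partial_d^{\,d+1}f_1.$$

By Lemma 4(iii), $f_1$ has cost $O(B)$. We estimate $F$ in three regions.

- On $\Omega'$, every $\omega_l-1$ is tiny. By (1), so is $F-h^{2d+5}c(i(q))$.
- On $\Omega$, each fixed derivative of $F$ is bounded by a power of $1/\delta$.
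- Outside $\Omega$, at each point one of the $\omega_l$ is tiny. Every term of $F$ contains this function or one of its derivatives. By (1), $F$ is tiny there.

In particular, $\|F\|_{C^k(I\times Q)}$ is bounded by a fixed power of $1/\delta$.

Finally, set

$$g_0(h)=\frac{t_N(h)}{h^{4d+7}},\qquad g_l(q_l)=\sum_{j\in\mathcal I_l}\phi_{\alpha_l}(q_l/\delta-j).$$

Their product is supported in $\Omega'$, since $3\delta\le1/N$. Consequently $h^{2d+2}g_0\cdots g_dF-t_Nv$ is tiny on $I\times Q$. By (P), polynomials $P_l$ of degree $\lceil\delta^{-1-\eta}\rceil$ approximate the $g_l$ in $C^k$ to any prescribed power of $\delta$. Since $P_0,\dots,P_{d-1}$ do not depend on $q_d$,

$$(h^2P_d\partial_d)\cdots(h^2P_0\partial_d)f_1=h^{2d+2}P_0\cdots P_d\,F.$$

This potential approximates $t_Nv$ to any prescribed power of $\delta$. Its cost is $O(\delta^{-d/2}+\delta^{-1-\eta})$. Summing over the $O(\log M)$ tables proves the theorem. ∎

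## 4 Approximation rates of time-adaptive SympNets

### 4.1 The approximation theorem

Fix integers $d,r\ge1$ and $s\ge r+2$, numbers $T,R>0$, and a compact set $W\subset\mathbb R^{2d}$ with nonempty interior. Define

$$E_n=\sup_{\|K\|_{C^s(\mathbb R^d)},\,\|V\|_{C^s(\mathbb R^d)}\le R}\ \ \inf_{\psi\in\Psi_n}\|\Phi-\psi\|_{C^r(I\times W)}.$$

The global bound on the potentials is a normalization. If $K,V\in C^s$ and the flow exists on $I\times W$, we can cut off $K$ and $V$ without changing the flow there.

**Theorem 2** (Approximation rates for TG-SympNets). *Let*

$$\beta=\min\Big\{\frac{s-r-1}{\gamma},\ \frac{s-r-\frac12}{\gamma+1}\Big\}.$$

*For every $\eta>0$ and all $n\ge2$,*

$$(n\log n)^{-(s-r)/d}\ \lesssim\ E_n\ \lesssim\ n^{-(s-r)/d}+n^{-\beta+\eta}.$$

Throughout this section we write $a=s-r-1\ge1$.

**Corollary 1.** *If $d\ge4$, or if $d=3$ and $s\ge r+3$, then $E_n=n^{-(s-r)/d+o(1)}$. If $d\ge4$ and $s\ge r+3$, or if $d=3$ and $s\ge r+4$, then*

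$$(n\log n)^{-(s-r)/d}\lesssim E_n\lesssim n^{-(s-r)/d}.$$

*Proof.* For $d\ge2$ we have $\beta=\min\{2a/d,(2a+1)/(d+2)\}$. This is at least $(a+1)/d$ if $a(d-2)\ge2$. It is strictly larger if $a\ge2$ and $a(d-2)>2$. ∎

### 4.2 Proof of the upper bound

Let $\varepsilon$ be small and $0<\eta\le1$. Put

$$N=\varepsilon^{-1/(a+1)},\qquad M_j=2^j\varepsilon^{-1/(a+1/2)},\qquad \ell=\log(1/\varepsilon).$$

Let $J$ be the first index with $M_J\ge\varepsilon^{-1/a}$. Then $N\le M_0$, $J\lesssim\ell$ and $\varepsilon=N^{r-s}$. With $g_N(h)=h-t_N(h)\in[0,2/N]$, we have

$$\Phi(h,x)=\Phi\big(t_N(h),\Phi(g_N(h),x)\big).\tag{2}$$

We approximate the two flows in (2) separately. Fix a cube $W'$ containing the unit neighborhood of $W$. The compositions of shears constructed below have total displacement bounded independently of $\varepsilon$. We can therefore fix a cube $Q\subset\mathbb R^d$ such that all their intermediate points lie in $Q\times Q$, at distance at least one from its boundary.

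**Lemma 6** (Short times). *There are polynomials $\tilde K,\tilde V$ of degree at most $\lceil N\rceil$ whose splitting method $\tilde S$ of order $s$ satisfies*

$$\|\tilde S-\Phi\|_{C^l([0,2/N]\times W)}\lesssim N^{l-s}\qquad(0\le l\le r).$$

*Proof.* Apply (P), with $m=s+1$, to the mollification $V_N$. We obtain

$$\|V-\tilde V\|_{C^l(Q)}\lesssim N^{l-s}\quad(l\le s),\qquad\|\tilde V\|_{C^{s+1}(Q)}\lesssim N.$$

Choose $\tilde K$ likewise. By Lemma 1, the flow $\tilde\Phi$ of $\tilde K+\tilde V$ differs from $\Phi$ by $O(N^{l-s})$ in $C^l([0,2/N]\times W)$.

Its vector field $\tilde X$ is bounded in $C^{s-1}$, and $\tau\|\tilde X\|_{C^s}\lesssim1$ for $\tau\le2/N$. Hence $\tilde S$ and $\tilde\Phi$ are bounded in $C^s([0,2/N]\times W)$. They agree to order $s$ at $\tau=0$. Taylor's theorem in $\tau$ gives $|\partial^\alpha(\tilde S-\tilde\Phi)|\lesssim\tau^{s-|\alpha|}$ for $|\alpha|\le r$. ∎

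**Lemma 7** (Long times). *There is a composition $\Theta(t,x)$ of shears with*

$$\|\Theta-\Phi\|_{C^l(I\times W')}\lesssim N^{l-s}\qquad(0\le l\le r).$$

*Each shear has a potential $c\,t\,u$ with $c\in\mathbb R$, and there are two kinds:*

- *$O(M_0^{1+\eta})$ shears with $u=K_{M_0}$ or $u=V_{M_0}$;*
- *for each $1\le j\le J$, $O(\ell^3\varepsilon^{-2}M_j^{-2a})$ shears with $u=K_{M_j}-K_{M_{j-1}}$ or $u=V_{M_j}-V_{M_{j-1}}$.*

*For each of these functions $u$, the sum of the corresponding $|c|$ is $O(1)$.*

*Proof.* Let $X_j$ and $\Phi_j$ be the field and the flow of $K_{M_j}+V_{M_j}$. The $X_j$ are bounded in $C^{r+1}$. By Lemma 1,

$$\|\Phi-\Phi_J\|_{C^l}\lesssim M_J^{l+1-s}\le\varepsilon N^{l-r}=N^{l-s},$$

so it suffices to approximate $\Phi_J$.

Split each $X_j-X_{j-1}$ into its $K$ part and its $V$ part. This gives $X_J=X_0+\sum_\nu Y_\nu$ with $2J$ shear fields. Writing $M_\nu$ for the corresponding $M_j$, we have $\|Y_\nu\|_{C^l}\lesssim M_\nu^{l+1-s}$ for $l\le r+1$.

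*Step 1: random times.* For each $\nu$, draw

$$m_\nu=\lceil\ell^3\varepsilon^{-2}M_\nu^{-2a}\rceil$$

independent uniform points $\theta_{\nu,i}\in[0,1]$. Their total number is $O(\ell^4M_0)$. Let $z^\circ(\theta;t,x)$ start at $x$, follow $dz/d\theta=tX_0(z)$, and jump from $z$ to $z+tY_\nu(z)/m_\nu$ at each $\theta_{\nu,i}$. We compare it with $z(\theta;t,x)=\Phi_J(\theta t,x)$.

Let $Z^\circ$ and $Z=(\partial^\alpha z)_{|\alpha|\le r}$ be their jets in $(t,x)$. The jet $Z$ and its first derivatives in $(t,x)$ are bounded. We measure jets by

$$|Z|_*=\max_{|\alpha|\le r}N^{r-|\alpha|}|Z_\alpha|.$$

For a field $Y$, let $F_Y(t,Z)$ be the jet of $tY(z)$. Its component $\alpha$ is linear in the derivatives of $Y$ at $Z_0$ of order at most $|\alpha|$. The coefficients are polynomials in $t$ and the $Z_{\alpha'}$ with $1\le|\alpha'|\le|\alpha|$. On sets of jets with bounded components, it follows that

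$$|F_{Y_\nu}|_*\lesssim\max_{l\le r}N^{r-l}M_\nu^{l+1-s}=M_\nu^{-a},\qquad \operatorname{Lip}_*F_Y\lesssim\|Y\|_{C^r}+N^{-r}\|Y\|_{C^{r+1}}.\tag{3}$$

The factor $N^{-r}$ appears because derivatives of $Y$ of order $r+1$ multiply only the difference of the components $Z_0$. In particular,

$$\operatorname{Lip}_*F_{X_0}+\sum_\nu\operatorname{Lip}_*F_{Y_\nu}\lesssim1+J/N\lesssim1.\tag{4}$$

*Step 2: the sampling error.* Along the deterministic path $Z$, define

$$D_\nu(\theta,t,x)=\frac1{m_\nu}\sum_{\theta_{\nu,i}\le\theta}F_{Y_\nu}(t,Z(\theta_{\nu,i}))-\int_0^\theta F_{Y_\nu}(t,Z(\theta'))\,d\theta'.$$

For fixed arguments, this is a centered mean of independent variables of size $O(M_\nu^{-a})$. Hoeffding's inequality gives

$$|D_\nu|_*\le C_1M_\nu^{-a}\sqrt{\ell/m_\nu}\le C_1\varepsilon/\ell,$$

except with probability $O(\varepsilon^{c_1C_1^2})$, where $c_1>0$ is fixed. With the same type of exceptional probability, a given interval of length $1/m_\nu$ contains at most $1+C_1\sqrt{\ell m_\nu}$ of the points $\theta_{\nu,i}$.

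Take a union bound over $\nu$, the points and intervals of the grid $m_\nu^{-1}\mathbb Z\cap[0,1]$, and a net of mesh $\varepsilon^{r+2}$ in $I\times W'$. The number of events is polynomial in $1/\varepsilon$. For large fixed $C_1$, some choice of times therefore satisfies all these estimates. The interval counts control $D_\nu$ between grid points. Moreover, $D_\nu$ is $O(N^r)$-Lipschitz in $(t,x)$, and $N^r\le\varepsilon^{-r}$. For this choice of times we conclude that

$$\sum_\nu\sup|D_\nu|_*\lesssim\varepsilon.$$

Subtract the integral equations for $Z^\circ$ and $Z$. As long as $e=|Z^\circ-Z|_*$ has stayed below one before time $\theta$, we get

$$e(\theta)\le C\varepsilon+\operatorname{Lip}_*F_{X_0}\int_0^\theta e+\sum_\nu\frac{\operatorname{Lip}_*F_{Y_\nu}}{m_\nu}\sum_{\theta_{\nu,i}\le\theta}e(\theta_{\nu,i}-).$$

Gronwall's inequality and (4) give $e\lesssim\varepsilon$. Thus the condition $e<1$ persists up to $\theta=1$, and

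$$\|z^\circ(1)-\Phi_J\|_{C^l(I\times W')}\lesssim\varepsilon N^{l-r}=N^{l-s}.$$

*Step 3: splitting the coarse flow.* Add a grid of mesh at most $M_0^{-1-\eta}$ to the jump times. This divides $[0,1]$ into $O(M_0^{1+\eta})$ intervals. On each of them, replace the flow of $X_0$ by its splitting method $S$ of order $k$.

The field $X_0(\cdot/M_0)$ has bounded derivatives of every order. Rescaling time and space by $M_0$ therefore gives, for $\tau\le TM_0^{-1-\eta}$ and $|\alpha|\le r+1$,

$$|\partial^\alpha(S-\Phi_0)(\tau,x)|\lesssim M_0^{|\alpha|-1}(M_0\tau)^{k+1-|\alpha|}\lesssim M_0^{r-\eta(k-r)}.$$

Lemma 2 applies to the sequence of exact coarse steps and jumps, because $\|X_0\|_{C^1}+\sum_\nu\|Y_\nu\|_{C^1}\lesssim1$. For large fixed $k$, the replacement changes $z^\circ(1)$ by $O(N^{-s})$ in $C^r$. The result is $\Theta$. ∎

*Proof of the upper bound in Theorem 2.* Define

$$\psi^\circ(h,x)=\Theta\big(t_N(h),\tilde S(g_N(h),x)\big).$$

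By (2),

$$\psi^\circ-\Phi=(\Theta-\Phi)\big(t_N,\tilde S(g_N,x)\big)+\Big[\Phi\big(t_N,\tilde S(g_N,x)\big)-\Phi\big(t_N,\Phi(g_N,x)\big)\Big].$$

All inner maps have derivatives of order $j$ bounded by $O(N^{j-1})$, for $1\le j\le r$. By the Faà di Bruno formula and Lemma 7, a derivative of order $l$ of the first term is a sum of terms $O(N^{j-s}N^{l-j})$.

The bracket equals $(\tilde S-\Phi)(g_N,x)$ multiplied by an average of $D_x\Phi$. Derivatives of order $j\le r$ of these factors are $O(N^{j-s})$ and $O(N^j)$, by Lemma 6 and the boundedness of $\Phi$ in $C^{r+1}$. Hence

$$\|\psi^\circ-\Phi\|_{C^r(I\times W)}\lesssim N^{r-s}=\varepsilon.$$

It remains to implement the shears. The $O(1)$ potentials in $\tilde S(g_N,\cdot)$ are multiples of $h\tilde V-t_N\tilde V$ or $h\tilde K-t_N\tilde K$. Use (P) to replace $t_N$ by $h^3P_0(h)$, with $\deg P_0\le\lceil N^{1+\eta}\rceil$. By Lemmas 3(iii) and 4(iii), the resulting potentials cost $O(N^d+N^{1+\eta})$. Replace each potential of scale $M_j$ in $\Theta(t_N,\cdot)$ using Theorem 1, at cost $O(M_j^{\gamma+\eta})$.

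All replacement errors can be made of order any prescribed power of $\varepsilon$ in $C^{r+2}(I\times Q)$. The hypotheses of Lemma 2 hold with $A$ a fixed power of $1/\varepsilon$. So we can arrange that the composition changes by $O(\varepsilon)$ in $C^r(I\times W)$.

The new composition belongs to $\overline{\Psi_n}$, where

$$n\lesssim N^d+N^{1+\eta}+M_0^{\gamma+1+2\eta}+\sum_{j=1}^J\ell^3\varepsilon^{-2}M_j^{\gamma-2a+\eta}.$$

The quantity $\varepsilon^{-2}M_j^{\gamma-2a}$ is monotone in $j$. It equals $M_0^{\gamma+1}=\varepsilon^{-(\gamma+1)/(a+1/2)}$ at $j=0$, and it is $O(\varepsilon^{-\gamma/a})$ at $j=J$. Therefore

$$n\lesssim\varepsilon^{-d/(s-r)}+\varepsilon^{-1/\beta-O(\eta)}.$$

By the definition of the closure, an actual network in $\Psi_n$ also has error $O(\varepsilon)$. Solving for $\varepsilon$ proves the upper bound, since $\eta$ was arbitrary. ∎

### 4.3 Proof of the lower bound

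As observed in [10, Section 4.4], the derivative $\partial_h\psi(0,x)$ is the sum of the vector fields of the modules. We apply to it the sign-counting method for shallow sigmoidal networks [3, 15]. This relies on Warren's theorem [19]: if $m\ge k$, then $m$ polynomials of degree at most $\Delta$ in $k$ real variables take at most $(4e\Delta m/k)^k$ sign vectors in $\{\pm1\}^m$.

Choose $\{p_0\}\times(q_0+[0,\rho]^d)\subset W$ with $\rho>0$. For an integer $N$, consider the points $q^{(i)}=q_0+\rho i/N$, $i\in\{1,\dots,N\}^d$. Fix $\zeta\in C_c^\infty((-\frac12,\frac12)^d)$ with $\partial_1^r\zeta(0)=1$. Given signs $\epsilon_i$, take

$$K=0,\qquad V(q)=-cN^{-s}\sum_i\epsilon_i\,\zeta\big(N(q-q^{(i)})/\rho\big).$$

For a small fixed $c>0$ we have $\|V\|_{C^s}\le R$. The first component of the flow satisfies

$$\partial_h\partial_{q_1}^{r-1}\Phi^{(1)}(0,p_0,q^{(i)})=c\rho^{-r}N^{r-s}\epsilon_i.$$

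For $\psi\in\Psi_n$, the same derivative has the form

$$\sum_{j=1}^na_j\,\sigma^{(r-1)}(w_j\cdot q^{(i)}+b_j).\tag{5}$$

If $E_n<c\rho^{-r}N^{r-s}$, the expressions (5) must therefore realize all $2^{N^d}$ sign vectors.

Write $\sigma^{(r-1)}(y)=P(e^{2y})/(1+e^{2y})^r$, where $\deg P\le r$. Introduce the $(d+2)n$ variables

$$a_j,\qquad e^{2(w_j\cdot q_0+b_j)},\qquad e^{2\rho(w_j)_l/N}.$$

In them, each $e^{2(w_j\cdot q^{(i)}+b_j)}$ is a monomial of degree at most $dN+1$. After clearing its positive denominators, (5) becomes a polynomial of degree $O(nN)$. For $N^d\ge(d+2)n$, Warren's theorem yields $N^d\lesssim n\log(nN)$.

This fails for $N=\lceil C(n\log n)^{1/d}\rceil$ with $C$ large. For that $N$ we obtain $E_n\ge c\rho^{-r}N^{r-s}$, which completes the proof of Theorem 2. ∎

### 4.4 TLA-SympNets

The TLA-SympNets of [10] are compositions of blocks $v^{-1}\circ w(h,\cdot)\circ v$. Here $v$ is a product of unit triangular symplectic matrices, and $w$ is the map $(p,q)\mapsto(p+h\operatorname{diag}(c)\sigma(q+b),q)$ or its lower counterpart.

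**Corollary 2.** *Theorem 2 and Corollary 1 remain true when $\Psi_n$ is replaced by the TLA-SympNets with at most $n$ blocks.*

*Proof.* A gradient module is the composition of its single-neuron modules. An upper single-neuron module with nonzero inner weight is one block, with $v(p,q)=(A^{-T}p,Aq)$ for an invertible $A$ whose first row is that weight. This $v$ is admissible because every symplectic matrix is a product of unit triangular ones [12]. Lower modules are analogous, so the upper bound carries over.

Each component of $\partial_h\psi(0,p_0,q)$ for a network with $n$ blocks is a sum of at most $dn$ terms $c\,\sigma(w\cdot q+b)$. Section 4.3 therefore applies with $dn$ in place of $n$. ∎

### 4.5 Limitations

The exponents in Theorem 2 do not match in the following cases.

| Case | Exponent in the upper bound, up to $\eta$ | Exponent in the lower bound |
|---|---|---|
| $d=1$ | $(s-r)/2-1/4$ | $s-r$ |
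| $d=2$ | $(s-r)/2-1/4$ | $(s-r)/2$ |
| $d=3$, $s=r+2$ | $3/5$ | $2/3$ |

Our rates concern $\tanh$, the activation used in the experiments of [10], and they require $s\ge r+2$. The density theorem of [10] is stated for all $r$-finite activations and includes $s=r+1$.

The construction is deep and gives no control of the weights, because it passes to limits. It describes what the architecture can represent and makes no claim about training.

## 5 Conclusion and Outlook

We have bounded the size that a time-adaptive SympNet needs to approximate a separable Hamiltonian flow. For $d\ge3$, with one exception, the optimal exponent is $(s-r)/d$. It is the exponent already forced by approximating the vector field at $h=0$ with a shallow network.

It remains to close the gaps in Section 4.5 and to decide whether the logarithm in the lower bound is needed. The optimal rates for bounded weights and for non-autonomous systems are further open questions.
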